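# Relaxed CQ algorithms with memory: two cuts per iteration can be exponentially slower than one

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relaxed CQ algorithms for the split equality problem replace two level sets by two half-spaces at every iteration. We study the strongly convergent variant that stores these half-spaces and projects a fixed anchor onto their intersection with the subspace $Ax=By$. For 1-Lipschitz constraints and a solution within unit distance of the anchor, it reaches residual $\varepsilon$ in $O(\varepsilon^{-2})$ iterations in any Hilbert space. We prove that this bound is essentially sharp in fixed finite dimension. For every $\eta>0$ there is a dimension in which, for each small $\varepsilon$, some polyhedral instance needs $\varepsilon^{-2+\eta}$ iterations, with both constraints violated by at least $\varepsilon$ throughout. If only the half-space of the more violated constraint is stored, then $O(\log^d(1/\varepsilon))$ iterations suffice in fixed dimension $d$. The second cut thus changes the worst case from polynomial to exponential in $\log(1/\varepsilon)$. We obtain similar separations for Kelley's method and the L-shaped method, with ties broken lexicographically.

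**MSC:** 47J25; 90C25; 90C15; 90C60

**Keywords:** Split equality problem; Relaxed CQ algorithm; Cutting-plane method; Multicut method; Iteration complexity

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Given closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, Moudafi's split equality problem (SEP) [11] is to

$$\text{find } x\in C,\ y\in Q \text{ such that } Ax=By. \tag{1.1}$$

The case $B=I$ is the split feasibility problem of Censor and Elfving [2]. We consider level sets of convex functions,

$$C=\{x\mid c(x)\le0\},\qquad Q=\{y\mid q(y)\le0\}.$$

Since projecting onto such sets is expensive, relaxed CQ algorithms [10, 14] use the half-spaces, or *cuts*,

$$\begin{aligned}C_n&=\{x\mid c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},&&\xi_n\in\partial c(x_n),\\ Q_n&=\{y\mid q(y_n)+\langle\eta_n,y-y_n\rangle\le0\},&&\eta_n\in\partial q(y_n).\end{aligned}\tag{1.2}$$

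Moudafi [10] asked for a strongly convergent alternating algorithm, and Yu and Wang [15] obtained one by combining (1.2) with an anchor. These methods use each cut once and discard it. They can be slow: the unanchored methods tested in [15] need about 6000 iterations or more on an example in $\mathbb R^3\times\mathbb R^3$.

The natural remedy is to keep the cuts. This is done in Kelley's method [9] and in outer approximation and shrinking projection methods [3, 12]. Devanathan and Boyd [4] study a related method that linearizes every constraint at every iteration, and they report large gains from memory. Known rates for variants of Kelley's method include dimension-free sublinear rates [5] and linear rates that depend on the geometry of a polytope [16]. Nemirovski's slow example for Kelley's method [8, Chapter XV] relies on unfavourable choices among multiple solutions of the subproblems.

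With two constraints, one must also decide which cuts to keep. The same choice separates the single-cut L-shaped method [13] from the multicut method of Birge and Louveaux [1]. The usual argument for keeping separate cuts is that they give a better model, at the price of larger subproblems.

**Question 1.1** How fast is a relaxed CQ algorithm that keeps both half-spaces (1.2) from every iteration? Is it essentially as fast as one that keeps only one of them?

We show that it can be far slower. For normalized data in fixed dimension $d$, the worst-case numbers of iterations needed to reach residual $\varepsilon$ are as follows.

| Method | Both cuts | More violated cut only |
|---|---|---|
| Anchored relaxed CQ with memory | between $\Omega(\varepsilon^{-2+O(1/d)})$ and $O(\varepsilon^{-2})$ | $O(\log^d(1/\varepsilon))$ |
| Kelley, lexicographic ties, $d\ge2$ | $\Theta(\varepsilon^{-(d-1)/2})$ | $O(\log^d(1/\varepsilon))$ |

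Our main result is the lower bound in the first row (Theorem 4.1). It involves no choice of minimizers or subgradients. Moreover, every cut is violated by at least the target accuracy, so ignoring constraints that already hold to that accuracy does not help. Under the same requirement, our construction gives Kelley's method the lower bound $\varepsilon^{-\Omega(d)}$ for large $d$. What does help is a *relative* tolerance, which compares each violation with the larger one (Theorem 5.2).

The hard instances depend on $\varepsilon$, and we count iterations rather than arithmetic operations. Our algorithm keeps $Ax=By$ in its subproblem, so it is not an alternating scheme.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ in a Hilbert space, and $z\cdot z'$ and $|z|$ for the standard product and norm of $\mathbb R^k$. For a closed convex set $X$, a point $p\in X$ equals $P_Xw$ if and only if

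$$\langle p-w,p-z\rangle\le0\quad\text{for all }z\in X. \tag{2.1}$$

The lower bound needs a matrix of bounded rank whose entries grow at most linearly away from the diagonal. We obtain it from the well-known locality of the Hilbert curve [7].

**Lemma 2.1** *For every integer $L\ge1$ there are vectors $\psi(i),\psi^*(i)\in\mathbb R^{320}$, $0\le i\le L$, with entries bounded in absolute value by $L$, such that $D(i,i')=\psi^*(i)\cdot\psi(i')$ satisfies*

$$D(i,i)=0,\qquad 1\le D(i,i')\le\max\{1,|i-i'|/4\}\quad(i\ne i').$$

*Proof* Let $g_0=0,g_1,\dots$ be the Hilbert ordering of a sufficiently large dyadic square in $\mathbb Z^2$. Each aligned block of $4^t$ indices fills a $2^t\times2^t$ square, and consecutive blocks fill squares adjacent along a side. If $4^{t-1}<|k-k'|\le4^t$, then $k,k'$ lie in equal or consecutive blocks. Hence

$$1\le|g_k-g_{k'}|^2\le5\cdot4^t\le20|k-k'|.$$

Write $i=80k+r$ with $0\le r<80$, and split $\mathbb R^{320}$ into 80 blocks of size four. Let $\psi(i)$ equal $(1,g_k,|g_k|^2)$ in block $r$ and zero elsewhere. Let $\psi^*(i)$ equal $(|g_k|^2,-2g_k,1)$ in block $r$ and $(1,0,0,0)$ in every other block.

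Then $D(i,i')=1$ if the residues differ, and $D(i,i')=|g_k-g_{k'}|^2$ if they agree. The bound on the entries follows from $|g_k|^2\le L/4$. □

The next two lemmas are used for the upper bound. The first goes back to Minkowski and Radon.

**Lemma 2.2** *Every nonempty finite set $P\subset\mathbb R^k$ has a center $\bar p\in\operatorname{conv}P$ with the following property. If $a\cdot p\le1$ on $P$ and $a\cdot\bar p>0$, then $|a\cdot p|\le k$ on $P$.*

*Proof* Consider the sets $(p+k\operatorname{conv}P)/(k+1)$, $p\in P$. Any $k+1$ of them contain the mean of the corresponding points. By Helly's theorem they all contain some $\bar p$. Thus $0<(k+1)\,a\cdot\bar p\le a\cdot p+k$ for every $p\in P$. □

**Lemma 2.3** *Let $\kappa,\Lambda\ge1$. Let $a_i,p_i\in\mathbb R^k$, $1\le i\le N$, where the entries of $a_i$ lie in $[-1,1]$ and $|p_i|\le\Lambda$. Suppose that $a_i\cdot p_i\ge1/\kappa$ and*

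$$a_i\cdot p_j\le0,\qquad|a_j\cdot p_i|\le k\qquad(i<j).$$

*Then $N<(\lceil4k^2\kappa\rceil^k+1)(\lfloor k\log_2\Lambda\rfloor+1)$.*

*Proof* Let $\Delta_i$ be the largest absolute determinant of $k$ vectors chosen from the coordinate vectors and $p_1,\dots,p_i$. Then $1\le\Delta_i\le\Lambda^k$. With $J=\lceil4k^2\kappa\rceil^k+1$, it suffices to prove $\Delta_{i+J}\ge2\Delta_i$ whenever $i+J\le N$.

Let $b_1,\dots,b_k$ attain $\Delta_i$. For $j>i$, the vector $(a_j\cdot b_l)_l$ lies in $[-k,k]^k$. By the pigeonhole principle, there are $i<j<j'\le i+J$ with $|(a_{j'}-a_j)\cdot b_l|\le1/(2k\kappa)$ for all $l$. Writing $p_{j'}=\sum_lt_lb_l$, we get

$$\frac1\kappa\le(a_{j'}-a_j)\cdot p_{j'}\le\frac1{2k\kappa}\sum_l|t_l|.$$

Some $|t_l|$ is therefore at least 2, and replacing $b_l$ by $p_{j'}$ at least doubles the absolute determinant. □

## 3 A relaxed CQ algorithm with memory

Let $S$ be the solution set of (1.1), let $V=\{(x,y)\mid Ax=By\}$, and fix an anchor $w\in H_1\times H_2$. As in [10, 15], we assume:

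(A1) $S$ is nonempty.

(A2) The functions $c,q$ are convex and subdifferentiable everywhere, with subdifferentials bounded on bounded sets.

Put $R=\operatorname{dist}(w,S)$. Let $G$ bound the norms of the subgradients of $c$ at $x$ and of $q$ at $y$ whenever $\|(x,y)-w\|\le R$.

**Algorithm 3.1** Choose $\kappa\in[1,\infty]$ and set $X_0=V$. Given $X_n$, compute

$$z_n=(x_n,y_n)=P_{X_n}w,\qquad r_n=\max\{c(x_n),q(y_n),0\}.$$

Stop if $r_n=0$. Otherwise form $X_{n+1}$ as follows.

- If $\kappa=\infty$, set $X_{n+1}=X_n\cap(C_n\times Q_n)$.
- If $\kappa<\infty$, add the constraint $x\in C_n$ when $c(x_n)\ge r_n/\kappa$, and add $y\in Q_n$ when $q(y_n)\ge r_n/\kappa$.

The following result is standard for outer approximation methods; compare [3, 12].

**Theorem 3.2** *Under (A1) and (A2), Algorithm 3.1 stops at $P_Sw$ or converges strongly to it. At most $(GR/\varepsilon)^2$ indices satisfy $r_n\ge\varepsilon$.*

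*Proof* Since $S\subseteq X_n$, we have $\|z_n-w\|\le R$. For $m>n$, (2.1) gives

$$\|z_m-z_n\|^2\le\|z_m-w\|^2-\|z_n-w\|^2.$$

Hence $\{z_n\}$ is Cauchy and $\sum\|z_{n+1}-z_n\|^2\le R^2$. The cut of a most violated constraint is always stored, so $r_n\le G\|z_{n+1}-z_n\|$. This gives $\sum r_n^2\le G^2R^2$. The limit, or final iterate, therefore belongs to $S$. It lies within distance $R$ of $w$, so it is $P_Sw$. □

## 4 A lower bound when both half-spaces are kept

The bound in Theorem 3.2 makes no use of finite dimension. Nevertheless, for $\kappa=\infty$ no smaller exponent is valid in every fixed dimension.

**Theorem 4.1** *For every integer $h\ge1$ there are $\gamma_h,\varepsilon_h>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_h)$ there is an SEP such that*

1. *$H_1=H_2=H_3$ has dimension at most $966h$, and $A=B=I$;*
2. *$c,q$ are convex, piecewise affine and 1-Lipschitz, and $\operatorname{dist}(0,S)\le1$;*
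3. *Algorithm 3.1 with $w=0$ and $\kappa=\infty$ satisfies*

$$\min\{c(x_n),q(y_n)\}\ge\varepsilon\qquad\text{for all }n\le\gamma_h\,\varepsilon^{-2h/(h+17)}.$$

*Both functions are differentiable at these iterates.*

The iterates will run through a counter with $h$ digits, spending two iterations at each position. The inequalities that hold the counter in position are split into halves $a_v$ and $b_v$, placed in $c$ and $q$ respectively. Halves belonging to much later positions may be strongly violated at the current point. Whenever this happens, they are hidden behind another piece of the same function, which has a larger value and yields only a short step.

### 4.1 The counter

Fix $h$ and an integer $L\ge2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $h$. Put $K=16L$ and $s_j=K^{h-j}$ for $0\le j\le h$.

A *word* is a sequence $v=(v_1,\dots,v_j)$ with $1\le j\le h$ and letters in $\{1,\dots,L\}$. We write $|v|=j$ and set $v_i=0$ for $i>j$. Let $v|i$ be the prefix of length $i$, and let $v^-=v|(j-1)$, which may be empty. Order the words lexicographically, or equivalently by

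$$\tau(v)=\sum_{i=1}^hs_iv_i.$$

The first word is $\alpha=(1)$ and the last is $\omega=(L,\dots,L)$. There are at least $L^h$ words.

Let $|v|=j$. A word $m$ *extends* $v$ if $m_i=v_i$ for $i\le j$. It *announces* $v$ if $m_i=v_i$ for $i<j$ and $m_j=v_j-1$. A word announces only later words, and at most one of each length.

The successor $m^+$ of $m\ne\omega$ is the longest word announced by $m$. Indeed, if $|m|<h$, one appends the letter 1. Otherwise one increases the last letter smaller than $L$ and deletes what follows it.

With $D$ from Lemma 2.1, define

$$\pi_v(m)=\sum_{i\le j}D(v_i,m_i),\qquad\beta_v(m)=1-\sum_{i<j}D(v_i,m_i)-D(v_j-1,m_j),$$

and put $\pi_\varnothing=\beta_\varnothing=0$. Then $(\pi_v,\beta_v)=(0,0)$ if $m$ extends $v$, and $(\pi_v,\beta_v)=(1,1)$ if $m$ announces $v$. In every other case, $\pi_v\ge1$ and $\beta_v\le0$. Both functions are bounded in absolute value by $hL$.

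A *state* is a pair $(m,\sigma)$, where $m$ is a word and $\sigma\in\{0,1\}$. Define functions of the state by $U_\varnothing=-\tau(m)$ and

$$\begin{aligned}U_v&=-\sum_{i>j}s_im_i+s_j\big(2\sigma\beta_v-\tfrac12\pi_v\big),\\ W_v&=v_j+\frac{U_{v^-}-U_v}{s_j}\\&=v_j-m_j+K\big(2\sigma\beta_{v^-}-\tfrac12\pi_{v^-}\big)-\big(2\sigma\beta_v-\tfrac12\pi_v\big).\end{aligned}$$

Telescoping gives

$$\sum_{i=1}^js_iW_{v|i}+U_v=\tau(v)-\tau(m). \tag{4.1}$$

**Lemma 4.2** *Let $v$ be a word of length $j$.*

1. *$W_v=0$ if $m$ extends $v$.*
2. *$W_v\le-\frac12$ if $m>v$ does not extend $v$, or if $\sigma=1$ and $m$ announces $v$.*
3. *$U_v=0$ if $m=v$, and $1.4\le U_v/s_j\le1.5$ if $\sigma=1$ and $m$ announces $v$. At every other state, $U_v\le-\frac12$.*

*Proof* Part 1 is immediate. If $\sigma=1$ and $m$ announces $v$, then $W_v=1-2+\frac12=-\frac12$.

Now let $m>v$ not extend $v$. If $m$ extends $v^-$, then $n=m_j-v_j\ge1$ and

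$$W_v=-n+\tfrac12D(v_j,m_j)+2\sigma\big(D(v_j-1,m_j)-1\big).$$

By Lemma 2.1, this equals $-n+\frac12$ for $n\le3$, and is at most $-\frac38n-\frac32$ for $n\ge4$. If $m$ does not extend $v^-$, then $p=\pi_{v^-}(m)\ge1$. Also $\beta_{v^-}(m)\le0$, because $m>v^-$. Hence

$$W_v\le L-8Lp+\tfrac52(p+L)\le-2Lp.$$

This proves part 2.

For part 3, note that $0\le\sum_{i>j}s_im_i\le s_j/15$, which gives the two-sided bound. If $m$ extends $v$, then $U_v$ is the negative of this sum. It is zero for $m=v$ and at most $-1$ otherwise. In the remaining cases $\sigma\beta_v\le0$ and $\pi_v\ge1$. □

Set $\theta=1/(2hL)$ and split $W_v$ as

$$a_v=\sigma W_v+\theta(1-2\sigma)\beta_v,\qquad b_v=W_v-a_v.$$

Thus

$$(a_v,b_v)=\begin{cases}(\theta\beta_v,\ W_v-\theta\beta_v),&\sigma=0,\\(W_v-\theta\beta_v,\ \theta\beta_v),&\sigma=1.\end{cases}\tag{4.2}$$

Since $\theta|\beta_v|\le\frac12$, Lemma 4.2 shows that

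$$a_v\le0\ \text{ and }\ b_v\le0\qquad\text{whenever }m\ge v. \tag{4.3}$$

At all states, $|a_v|+|b_v|=O(L^2)$.

### 4.2 The two constraints

Put $k=321h+1$ and define vectors in $\mathbb R^k$ by

$$\begin{aligned}\varphi(m)&=(1,m_1,\dots,m_h,\psi(m_1),\dots,\psi(m_h)),\\ \varphi^*(m)&=(0,0,\dots,0,\psi^*(m_1),\dots,\psi^*(m_h)).\end{aligned}$$

Their norms are at most $M=L\sqrt k$. The product $\varphi^*(v)\cdot\varphi(m)$ is zero for $m=v$ and lies in $[1,hL]$ otherwise. With $\delta=1/(4M^2)$, represent the states in $\mathbb R^{3k}$ by

$$z(m,\sigma)=(\varphi(m),0,\varphi(m))+\sigma u_m,\qquad u_m=\delta\,(0,\varphi(m),\varphi^*(m)).$$

Then $|z(m,\sigma)|\le2M$, $\delta^2\le|u_m|^2\le\delta/2$ and $u_m\cdot z(m,0)=0$. Define

$$t_v(z)=1-\frac{u_v\cdot z}{|u_v|^2}.$$

For $m\ne v$ we have $u_v\cdot z(m,\sigma)\ge\delta-\delta/2\ge|u_v|^2$. Consequently,

$$t_v(z(v,0))=1,\qquad t_v(z(v,1))=0,\qquad t_v(z(m,\sigma))\le0\quad(m\ne v). \tag{4.4}$$

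We extend the functions of Section 4.1 to affine functions of $z=(z^1,z^2,z^3)\in\mathbb R^{3k}$ by the following rule.

- Expand the formula, using $\sigma^2=\sigma$ and $D(\cdot,m_i)=\psi^*(\cdot)\cdot\psi(m_i)$.
- Replace the terms $\sigma$, $\sigma m_i$ and $\sigma\psi(m_i)$ by the corresponding entries of $z^2/\delta$.
- Replace the remaining $m_i$ and $\psi(m_i)$ by the corresponding entries of $z^1$, and leave constants unchanged.

The extensions take the original values at the points $z(m,\sigma)$. The identities $a_v+b_v=W_v$ and (4.1) hold on the whole space, where $\tau(m)$ becomes a linear function $\tau(z)$ with $\tau(u_v)=0$. Since $K=O(L)$ and $\delta^{-1}=O(L^2)$, the gradients of $W_v,a_v,b_v,t_v$ and $U_v/s_{|v|}$ have norm $O(L^4)$. At the origin,

$$U_v(0)=0,\qquad W_v(0)=v_{|v|},\qquad a_v(0)=\theta,\qquad t_v(0)=1. \tag{4.5}$$

Call a family of affine functions $E_v$, indexed by the words, *admissible* if

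- $E_v$ vanishes at $z(v,0)$ and $z(v,1)$, and its gradient has norm $O(1)$;
- $|E_v|\le\frac1{10}$ at every $z(m,\sigma)$, and $0\le E_v(0)\le\frac1{10}$.

The intended sequence of iterates is

$$0,\ z(\alpha,0),\ z(\alpha,1),\ z(\alpha^+,0),\ z(\alpha^+,1),\ \dots,\ z(\omega,0). \tag{4.6}$$

**Lemma 4.3** *For every admissible family there are convex piecewise affine functions $\tilde c,\tilde q$, with Lipschitz constant $\Gamma=O(L^4)$ for $|\cdot|$, such that:*

1. *At each point of (4.6) except the last, both functions are differentiable and have values between $\Omega(L^{-3})$ and $O(1)$. At the last point both are nonpositive.*
2. *The two cuts taken at any point of (4.6) hold at all later points.*
3. *The cuts taken before $z(v,0)$ imply*
$$\tau(v)-\tau(z)+E_v(z)\le0. \tag{4.7}$$
*For $v\ne\omega$, one of the cuts at $z(v,0)$ is $t_v\le0$.*

*Proof* Put $e_v=(U_v+E_v)/s_{|v|}$. By Lemma 4.2, $e_v\in[1.3,1.6]$ at $z(m,1)$ if $m$ announces $v$, and $e_v\le0$ at every other state.

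Choose $\mu=\Omega(L^{-2})$ so that $\mu2^h|a_v|<1$ and $\mu2^h|b_v|<1$ for all $v$, at the origin and at every state. Define

$$\begin{aligned}\tilde c&=\max\Big\{2^hW_\alpha,\ \max_{v\ne\alpha}\mu2^{|v|}a_v,\ \max_{v\ne\alpha}2^{|v|}e_v\Big\},\\ \tilde q&=\max\Big\{2^h(W_\alpha+e_\alpha),\ \max_{v\ne\alpha}\mu2^{|v|}b_v,\ \max_{v\ne\omega}t_v\Big\}.\end{aligned}$$

No word precedes $\alpha$, so $W_\alpha$ and $e_\alpha$ are nonpositive at every state.

*Step 1. The maximizing pieces.* For $m\ne\omega$ and $v=m^+$, we claim that the unique maximizing pieces are the following.

| Point | Piece of $\tilde c$ | Piece of $\tilde q$ |
|---|---|---|
| $0$ | $2^hW_\alpha$ | $2^h(W_\alpha+e_\alpha)$ |
| $z(m,0)$ | $\mu2^{\lvert v\rvert}a_v$ | $t_m$ |
| $z(m,1)$ | $2^{\lvert v\rvert}e_v$ | $\mu2^{\lvert v\rvert}b_v$ |

The first row follows from (4.5).

At $z(m,0)$ every $e$-piece is nonpositive. By (4.2), $a_{v'}=\theta$ if $m$ announces $v'$, and $a_{v'}\le0$ otherwise. The weights select the longest announced word, which is $v$. In $\tilde q$, the piece $t_m$ equals 1, and all others are smaller by (4.4) and the choice of $\mu$.

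At $z(m,1)$ the largest $e$-piece belongs to $v$, because $2\cdot1.3>1.6$. It exceeds 1 and hence every $a$-piece. All $t$-pieces are nonpositive, and (4.2) selects $b_v$ as before.

All the selected values lie between $\mu\theta=\Omega(L^{-3})$ and $2^{h+1}$.

*Step 2. Later points satisfy the cuts.* For $t_m$ this is (4.4). The functions $a_v,b_v,e_v$ are nonpositive at all states whose word is at least $v$, by (4.3) and the properties of $e_v$. The only remaining case is $a_v$ at $z(m,1)$, where its value is $-\frac12-\theta$. This proves part 2. Every piece occurs in the table, so $z(\omega,0)$ is feasible. This completes part 1.

*Step 3. The implied inequality.* For $v=\alpha$, (4.7) is a positive multiple of the initial cut $W_\alpha+e_\alpha\le0$. Let $v\ne\alpha$. The cuts taken before $z(v,0)$ include $e_v\le0$ and $W_\alpha\le0$. They also include $a_{v|i}\le0$ and $b_{v|i}\le0$ for every prefix $v|i\ne\alpha$. Now (4.1) gives (4.7). □

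### 4.3 Proof of Theorem 4.1

Give $\mathbb R^{3k}$, whose dimension is at most $966h$, the inner product

$$\langle z,z'\rangle=\frac{\tau(z)\tau(z')}{s_0^2}+\rho^2\,z\cdot z',\qquad\rho^2=\frac1{80M^2Ks_0}.$$

Write $p_v=z(v,0)$ and choose

$$E_v(z)=\frac{\rho^2s_0^2}{\tau(v)}\;p_v\cdot(p_v-z).$$

Since $\tau(v)\ge s_0/K$, the coefficient is at most $1/(80M^2)$. Hence $|E_v|\le\frac1{10}$ on the ball $|z|\le2M$. Together with $p_v\cdot u_v=0$, this shows that the family is admissible.

Take $\tilde c,\tilde q$ from Lemma 4.3, and put $c=\rho\tilde c/\Gamma$ and $q=\rho\tilde q/\Gamma$. These functions are 1-Lipschitz because $\|z\|\ge\rho|z|$.

With $A=B=I$ and $w=0$, the iterate $x_n=y_n$ is the point of least norm satisfying all stored cuts. We show by induction that these iterates are exactly (4.6). We have $x_0=0$, and at each step the next point of (4.6) satisfies the stored cuts by Lemma 4.3(2). Direct computation gives

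$$\begin{aligned}\langle p_v,p_v-z\rangle&=\frac{\tau(v)}{s_0^2}\big(\tau(v)-\tau(z)+E_v(z)\big),\\ \langle p_v+u_v,p_v+u_v-z\rangle&=\langle p_v,p_v-z\rangle+\rho^2|u_v|^2\,t_v(z).\end{aligned}$$

By Lemma 4.3(3), the first expression is nonpositive under the cuts taken before $z(v,0)$. The second is nonpositive once the cuts at $z(v,0)$ have been added. Thus (2.1) completes the induction.

The point $p_\omega$ is feasible, and $\|p_\omega\|^2\le\frac1{225}+4M^2\rho^2<\frac12$. Hence $\operatorname{dist}(0,S)\le1$.

Finally, $\rho=\Omega(L^{-(h+3)/2})$. For every $n\le L^h$, Lemma 4.3(1) therefore yields

$$\min\{c(x_n),q(y_n)\}=\Omega(\rho L^{-7})=\Omega\big(L^{-(h+17)/2}\big).$$

Choosing $L$ as the integer part of a suitable constant times $\varepsilon^{-2/(h+17)}$ proves the theorem. □

## 5 An upper bound under a relative tolerance

To show that the second cut is responsible for Theorem 4.1, we now treat finite $\kappa$. We state the combinatorial part separately, for use in Section 6.

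**Lemma 5.1** *Let $0<\varepsilon\le1\le\kappa<\infty$. Let $z_0,\dots,z_N$ lie in the unit ball of $\mathbb R^d$, and let $r_0,\dots,r_N\ge\varepsilon$. For $n<N$, let $F_n$ be a finite set of 1-Lipschitz affine functions. Suppose that:*

1. *each $\ell\in F_n$ satisfies $\ell(z_n)\ge r_n/\kappa$, $\ell(z_j)\le r_j$ for all $j$, and $\ell(z_j)\le0$ for $j>n$;*
2. *for $n<N$, no point of $\operatorname{conv}\{z_0,\dots,z_n\}$ satisfies $\ell\le0$ for all $\ell\in F_0\cup\dots\cup F_n$.*

*Then $N\le\big(c_d\,\kappa^{d+1}\log(2/\varepsilon)\big)^d$, where $c_d$ depends only on $d$.*

*Proof* Put $k=d+1$ and $p_n=(z_n,1)/r_n$, so that $|p_n|\le2/\varepsilon$. Identify each cut with its coefficient vector $a\in\mathbb R^k$, and say that $p$ *satisfies* it if $a\cdot p\le0$. By condition 1, every cut vanishes somewhere in the unit ball, so its coefficients lie in $[-1,1]$. Also $a\cdot p_j\le1$ for all $j$. Set

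$$T=1+(\lceil4k^2\kappa\rceil^k+1)(\lfloor k\log_2(2/\varepsilon)\rfloor+1),$$

and suppose that $N\ge T^d$.

*Step 1.* Let $I_1,\dots,I_T$ be consecutive nonempty intervals of indices below $N$. For $t\ge2$, let $\bar p_t$ be the center from Lemma 2.2 of $\{p_j\mid j\in I_1\cup\dots\cup I_{t-1}\}$. We claim that some $\bar p_t$ satisfies all cuts with index in $I_t$.

Otherwise, for each $t\ge2$ choose $n_t\in I_t$ and $a_t\in F_{n_t}$ with $a_t\cdot\bar p_t>0$. Lemma 2.2 gives $|a_t\cdot p_{n_{t'}}|\le k$ for $t'<t$. The $T-1$ pairs $(a_t,p_{n_t})$ then contradict Lemma 2.3.

*Step 2.* Let $I$ be an interval of $T^{s-1}$ indices below $N$. We claim that there are $n\in I$, a partition of $\{\min I,\dots,n\}$ into intervals $J_1,\dots,J_s$, and vectors

$$w_i\in\operatorname{conv}\{p_j\mid j\in J_i\},$$

such that $w_i$ satisfies all cuts with index in $\{0,\dots,n\}\setminus J_i$.

For $s=1$, take $n=\min I$ and $w_1=p_n$. For $s>1$, split $I$ into $T$ equal intervals and take $t$ from Step 1. Put $J_1=I_1\cup\dots\cup I_{t-1}$ and $w_1=\bar p_t$, and apply the induction hypothesis to $I_t$. The vector $w_1$ satisfies the cuts preceding $J_1$ by condition 1, and those in $I_t$ by Step 1.

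*Step 3.* Apply Step 2 with $s=k$ and $I=\{0,\dots,T^d-1\}$. Add the vector $w_{k+1}=p_{n+1}$, which satisfies all cuts up to index $n$. These $k+1$ vectors are linearly dependent and have positive last coordinates. Hence there are disjoint nonempty index sets $Y,Z$, with $k+1\notin Y$, and positive numbers $\lambda_i$ such that

$$p:=\sum_{i\in Y}\lambda_iw_i=\sum_{i\in Z}\lambda_iw_i.$$

A cut with index at most $n$ is violated by at most one $w_i$, and one of the two sums omits that vector. So $p$ satisfies all these cuts. Dividing the first sum by its last coordinate gives a point of $\operatorname{conv}\{z_0,\dots,z_n\}$, contrary to condition 2. Thus $N<T^d$. □

**Theorem 5.2** *Assume (A1), (A2), $d=\dim V<\infty$ and $\kappa<\infty$. For $0<\varepsilon\le GR$, Algorithm 3.1 reaches $r_n<\varepsilon$ for some*

$$n\le1+\Big(c_d\,\kappa^{d+1}\log\frac{2GR}{\varepsilon}\Big)^d.$$

*The bound with $\kappa=1$ also holds if exactly one most violated cut is stored at each iteration.*

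*Proof* The iterates lie in the ball of radius $R$ about $z_0$ in $V$. Rescale this ball to the unit ball, and divide the functions by $GR$. Let $F_n$ consist of the linearizations stored at iteration $n$. Condition 1 of Lemma 5.1 follows from convexity and the storage rule.

The distances $\|z_n-w\|$ increase strictly. Every point of $\operatorname{conv}\{z_0,\dots,z_n\}$ is therefore closer to $w$ than $z_{n+1}$, and so lies outside $X_{n+1}$. This is condition 2. □

**Remark 5.3** In Section 4, the two violations differ by a factor $O(L^3)$. The same run therefore occurs for some $\kappa=O(L^3)$. It lasts at least $L^h$ iterations, while $\log(1/\varepsilon)=O(\log L)$. Hence the power of $\kappa$ in any bound of the above form must grow at least linearly with $d$. We do not determine the best power.

## 6 Kelley's method and the L-shaped method

Consider a feasible problem

$$\min\{f(z)\mid z\in X,\ c(z)\le0,\ q(z)\le0\}, \tag{6.1}$$

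where $X$ is a polytope in the unit ball of $\mathbb R^d$, $f$ is linear, and $c,q$ are convex and 1-Lipschitz. Kelley's method minimizes $f$ over $X$ and the stored cuts. We break ties lexicographically. The *two-cut* version linearizes both constraints at each iterate, and the *one-cut* version linearizes a most violated one. We count the iterations before $\max\{c,q\}<\varepsilon$ first holds.

**Theorem 6.1** *Fix $d\ge2$ and let $\varepsilon>0$ be sufficiently small.*

1. *The one-cut version needs $O(\log^d(1/\varepsilon))$ iterations on every instance of (6.1).*
2. *The worst-case count of the two-cut version is $\Theta(\varepsilon^{-(d-1)/2})$.*
3. *If $d\ge966h$, there is an instance on which the two-cut version violates both constraints by at least $\varepsilon$ during its first $\Omega(\varepsilon^{-h/8})$ iterations.*

*The constants depend only on $d$. In the lower bounds, $c,q$ are piecewise affine, and all subproblem solutions and subgradients used are unique.*

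*Proof* *Step 1. Part 1.* The vectors $(f(z_n),z_n)$ increase strictly in lexicographic order. Each convex combination of $z_0,\dots,z_n$ therefore precedes $z_{n+1}$. It belongs to $X$, so it must violate a stored cut. Apply Lemma 5.1 with $\kappa=1$.

*Step 2. Part 3.* Use Lemma 4.3 with the admissible family

$$E_v(z)=\frac{\varphi^*(v)\cdot z^1}{10hL}.$$

Let $X$ be the convex hull of the nonzero points of (4.6). The two cuts at the origin hold on $X$. Put $f=\tau+\lambda\sigma$ with $\lambda>0$, where $\sigma$ denotes its linear extension. We verify inductively that the iterates are the nonzero points of (4.6). Each satisfies the earlier cuts by Lemma 4.3(2).

On $X$, the cuts preceding $z(v,0)$ imply

$$f-\tau(v)\ge E_v+\lambda\sigma.$$

The right side vanishes at $z(v,0)$ and is positive at every other state. Thus $z(v,0)$ is the unique minimizer. Once $t_v\le0$ is added, we have

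$$f-\tau(v)-\lambda\ge E_v+\lambda(\sigma+t_v-1).$$

For sufficiently small $\lambda$, the right side vanishes at $z(v,0)$ and $z(v,1)$ and is positive at all other states. On the segment joining these two points, only $z(v,1)$ satisfies $t_v\le0$. It is therefore the unique minimizer.

Scale the space by $1/(2M)$ and the values of $\tilde c,\tilde q$ by $1/(2M\Gamma)$, and add zero coordinates if necessary. Both violations are then $\Omega(L^{-8})$ for at least $L^h$ iterations.

*Step 3. The lower bound in part 2.* We adapt Nemirovski's packing example, using the second constraint in place of unfavourable tie-breaking. Unlike in part 3, its violations may be extremely small.

Choose unit vectors $z_0,\dots,z_N$ with $z_i\cdot z_j\le1-\varepsilon$ for $i\ne j$ and $N=\Omega(\varepsilon^{-(d-1)/2})$. Choose a linear $f$ taking distinct values on them, and number them in increasing order of $f$. Let $X$ be their convex hull, and put

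$$\ell_n(z)=f(z_{n+1})-f(z)+\lambda(1-z_{n+1}\cdot z),\qquad n<N.$$

For small $\lambda>0$, we have $\ell_n(z_j)>0$ exactly when $j\le n$. Choose $\theta_n>0$ successively, so that $\theta_n\ell_n$ is 1-Lipschitz and $\theta_n\ell_n(z_j)<\theta_j\ell_j(z_j)$ for $j<n$. Define

$$c(z)=\max_{n<N}(z_n\cdot z-1+\varepsilon),\qquad q(z)=\max_{n<N}\theta_n\ell_n(z).$$

For $n<N$, both maxima at $z_n$ are attained only by the $n$th piece, and $c(z_n)=\varepsilon$. Later points satisfy these cuts, so $z_N$ is feasible. The cut $\ell_n\le0$ makes $z_{n+1}$ the unique next minimizer.

*Step 4. The upper bound in part 2.* We use a packing argument of the type in [6]. Put $r=\max\{c,q\}$. Let $g_n$ be the subgradient used for a most violated constraint, and let $\nu_n=g_n/|g_n|$. Divide the indices with $r(z_n)\ge\varepsilon$ into classes

$$a\le r(z_n)<\tfrac54a,\qquad\tfrac45b<|g_n|\le b,$$

where $a=\varepsilon(5/4)^i$, $b=(4/5)^j$ and $i,j\ge0$. In a nonempty class, $t=a/b\le2$. For $n<m$ in that class, the cut at $z_n$ and the subgradient inequality at $z_m$ give

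$$\nu_n\cdot(z_n-z_m)\ge t,\qquad\nu_m\cdot(z_n-z_m)\le t/2.$$

Hence the points $z_n+\nu_n$ are $\sqrt{2t}$-separated. Their distances from the convex hull $Z$ of the class lie in $[1-t/2,1]$. The disjoint open balls of radius $\sqrt{t/2}$ about them lie in

$$\{z\mid|\operatorname{dist}(z,Z)-1|\le2\sqrt t\},$$

which has volume $O(\sqrt t)$ by Steiner's formula. The class thus has $O(t^{-(d-1)/2})$ members. Summing the geometric series in $i$ and $j$ completes the proof. □

Finally, consider a two-stage stochastic linear program with two equally likely scenarios,

$$\min_{z\in X}\ f(z)+\tfrac12\Phi_1(z)+\tfrac12\Phi_2(z), \tag{6.2}$$

where $X$ and $f$ are as in (6.1) and the recourse functions $\Phi_i$ are nonnegative. The multicut L-shaped method keeps a cutting-plane model of each $\Phi_i$. The single-cut method keeps one model of their mean. We initialize all models by the lower bound zero and break ties lexicographically.

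**Corollary 6.2** *Fix $d\ge2$. For every sufficiently small $\varepsilon$ there is an instance of (6.2), with 1-Lipschitz recourse functions, on which the multicut method needs $\Omega(\varepsilon^{-(d-1)/2})$ iterations to generate an $\varepsilon$-optimal iterate, whereas the single-cut method needs $O(\log^{d+1}(1/\varepsilon))$.*

*Proof* Take the instance from Step 3 above with accuracy $4\varepsilon$. Put $\Phi_1=\max\{c,0\}$ and $\Phi_2=\max\{q,0\}$. Each is the value of a linear program in one recourse variable. Replace $f$ by $\lambda f$, with $\lambda>0$.

For each of the finitely many subproblems of that run, the two models vanish simultaneously exactly where the stored cuts hold. By exact penalization for linear programs, the multicut iterates are $z_0,\dots,z_N$ when $\lambda$ is small enough. For $n<N$, the mean recourse cost at $z_n$ is at least $2\varepsilon$, while at $z_N$ it is zero. If also $\lambda(f(z_N)-f(z_0))<\varepsilon$, then none of $z_0,\dots,z_{N-1}$ is $\varepsilon$-optimal.

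The single-cut method is Kelley's method on $X\times[0,2]$, with objective $\lambda f(z)+t$ and the one constraint $\frac12(\Phi_1+\Phi_2)(z)-t\le0$. The violation of this constraint at an iterate bounds its optimality gap. After rescaling, Theorem 6.1(1) applies in dimension $d+1$. □
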